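# A Sharp Identification Law for Half-Space Projection in Stochastic Optimization with Group Sparse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Half-space projection, the mechanism behind `HSPG` and `AdaHSPG+`, is meant to make stochastic gradient iterates exactly group sparse. Existing theory says what happens once an iterate is within about one step length of a solution, but not whether or when this occurs. We answer both questions near minimizers that satisfy a second-order growth condition, without convexity, variance reduction or strict complementarity. The answer depends on an *effective dimension* $\nu$ of the gradient noise, which is $(|g|+1)/2$ for a group $g$ with isotropic noise. We prove upper and lower bounds on the pruning time that match up to constants. When $\nu>2$, a fixed half-space parameter and steps of order $1/k$ need $\Theta(\delta^{-\nu})$ iterations to prune a group with dual margin $\delta$. When $\delta=0$, the divergence of an explicit series decides whether the group is pruned almost surely. With isotropic noise and square-summable steps the series converges as soon as $|g|\ge7$. The proximal stochastic gradient method then sets the group to zero only finitely often, and a long first stage makes `HSPG` fail with probability tending to one. Letting the half-space parameter approach one like the square root of the step size removes the obstruction, and this exponent is sharp.

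## 1 Introduction

A group-sparse model is useful because whole blocks of its parameters can be deleted. This requires blocks that are exactly zero, and stochastic gradient methods often return blocks that are merely small. Chen et al. (2020) therefore proposed deleting a group whenever a stochastic step carries it out of a certain half-space. Dai et al. (2023a) refined the method and reported much sparser neural networks than proximal methods produce. This paper determines when the half-space rule finds the zero groups of a solution and how long it takes.

### 1.1 Problem Formulation

We consider

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+r(x),\qquad r(x):=\sum_{g\in\mathcal G}\lambda_g\|[x]_g\|, \tag{1}$$

where $\mathcal G$ partitions the coordinates, $\lambda_g>0$, and $f$ is smooth, possibly nonconvex, and accessed through stochastic gradients.

Fix a stationary point $x^*$ and a group $g$ with $[x^*]_g=0$, and write $\lambda=\lambda_g$. By stationarity,

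$$-\nabla_gf(x^*)=(\lambda-\delta)e,\qquad \|e\|=1,\quad 0\le\delta\le\lambda .$$

We call $\delta$ the *margin*. Strict complementarity for $g$ means $\delta>0$, and $g$ is *degenerate* if $\delta=0$.

### 1.2 Literature review

The proximal stochastic gradient method (`Prox-SG`) generally does not remain on the optimal support (Lee & Wright, 2012; Poon et al., 2018; Duchi & Ruan, 2021). Under strict complementarity, identification is restored by dual averaging (Lee & Wright, 2012), variance reduction (Poon et al., 2018), or the normal map (Qiu et al., 2023). For strongly convex problems, `S-PStorm` has an identification bound with margin dependence $O(\delta^{-4})$ (Dai et al., 2023b). Deterministic methods can dispense with strict complementarity by thresholding (Facchinei et al., 1998; Xia et al., 2026).

The closest results for half-space projection are Chen et al. (2020, Theorem 2) and Dai et al. (2023a, Theorem 3.8). Both concern a single step. They assume that the iterate is within $O(\alpha_k)$ of $x^*$, where $\alpha_k$ is the step size, and that strict complementarity holds for every mini-batch. Persistent noise typically keeps the iterate at distance of order $\sqrt{\alpha_k}$. Davis et al. (2024) show that the distance to an active manifold is of order $\alpha_k$, but here their setting requires $\delta>0$.

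Our proofs use Lamperti's (1960) Lyapunov method for processes with asymptotically zero drift. The series test is in the tradition of Dvoretzky & Erdős (1951). It is known that a widening domain can make a reflected process transient (Pinsky, 2009). For planar random walks reflected inside a parabola, the recurrence criterion of Menshikov et al. (2020, Theorem 1.2) is our condition $\nu\le2$. In problem (1) there is no boundary. The regularizer creates the confinement, the process varies in time, and the group is coupled to all other variables.

### 1.3 Our contributions

- **The pruning time.** Theorem 3.4 gives the pruning rate, up to constants, as a function of the margin, step size, half-space parameter and noise covariance. In particular, the exponent of $1/\delta$ in the identification time can grow linearly with the group size (Corollary 3.5).
- **A necessary and sufficient condition.** Theorem 3.6 replaces strict complementarity by a series test. Corollary 3.7 shows exactly how fast the half-space parameter must approach one.
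- **Dense iterates from arbitrary starting points.** Theorem 3.8 bounds how often `Prox-SG` produces a zero group. It also shows that a more accurate first stage can prevent `HSPG` from identifying the support.

### 1.4 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[x]_g$ for a subvector, and $a\wedge b$, $a\vee b$, $a_+$ for the minimum, maximum and positive part. The history before the $k$th sample is $\mathcal F_k$, and $\mathbb E_k,\mathbb P_k$ are conditional on it. The sampled gradient is $v_k=\nabla f(x_k)+\xi_k$, and $d_k:=\|x_k-x^*\|$. The symbol $\asymp$ means equality up to constant factors.

## 2 The Half-Space Method

### 2.1 Main algorithm

**Algorithm 1** (Half-space step with $\alpha_k>0$ and $\epsilon_k\in[0,1)$). For each $g'\in\mathcal G$:

1. If $[x_k]_{g'}=0$, set $[x_{k+1}]_{g'}=[\hat x_{k+1}]_{g'}=0$.
2. Otherwise compute $[\hat x_{k+1}]_{g'}=[x_k]_{g'}-\alpha_k\big([v_k]_{g'}+\lambda_{g'}[x_k]_{g'}/\|[x_k]_{g'}\|\big)$.
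3. If $[\hat x_{k+1}]_{g'}^T[x_k]_{g'}\le\epsilon_k\|[x_k]_{g'}\|^2$, *prune* the group by setting $[x_{k+1}]_{g'}=0$. If not, set $[x_{k+1}]_{g'}=[\hat x_{k+1}]_{g'}$.

`HSPG` switches to Algorithm 1 at an index $K_{\rm sw}$. Before that it runs one of

$$\texttt{Prox-SG}:\ x_{k+1}=\mathrm{Prox}_{\alpha_kr}(x_k-\alpha_kv_k),\qquad \texttt{Sub-SG}:\ x_{k+1}=x_k-\alpha_k(v_k+s_k),$$

where $s_k\in\partial r(x_k)$ is $\mathcal F_k$-measurable.

*Remark 2.1.* `AdaHSPG+` also takes variance-reduced steps, and applies the half-space step only to groups whose norm is at least $\kappa$ times that of their sampled partial gradient of $\psi$. Such a group can be pruned only if $\alpha_k\ge\kappa(1-\epsilon_k)$. With fixed $\kappa,\epsilon$ and vanishing steps, this filter eventually disables the projection. We study the projection without the filter.

### 2.2 The pruning rate

Let $\Sigma$ be the covariance of $[\xi_k]_g$ at $x^*$, and let $\sigma^2=e^T\Sigma e$. The *effective dimension* of $g$ is

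$$\nu:=\frac12+\frac{\operatorname{tr}\Sigma}{2\sigma^2}\ \ge1 .$$

Changing the mini-batch size multiplies $\Sigma$ by a scalar and leaves $\nu$ unchanged. Define

$$\theta_k:=\delta+\sqrt{\alpha_k},\qquad \omega_k:=1-\epsilon_k,\qquad I(t):=1+\int_{t\wedge1}^1s^{1-\nu}\,ds,$$

$$h_k:=\frac{\theta_k^2}{I(\theta_k/\omega_k)},\qquad H_K:=\sum_{k<K}h_k. \tag{2}$$

If $\theta_k\ge\omega_k$, then $h_k=\theta_k^2$. Otherwise, for fixed $\nu$,

$$h_k\asymp\begin{cases}\theta_k^2,&\nu<2,\\ \theta_k^2/\big(1+\log(\omega_k/\theta_k)\big),&\nu=2,\\ \theta_k^\nu\,\omega_k^{2-\nu},&\nu>2.\end{cases} \tag{3}$$

The following picture motivates (2). The vector $[x_k]_g/\alpha_k$ is pulled toward the ray through $e$, while the noise spreads it over a paraboloid around that ray. Its radial part resembles a Bessel process of dimension $\nu$ that lives at scale $1/\theta_k$ and forgets its position in $\theta_k^{-2}$ steps. Pruning occurs at radius $1/\omega_k$, and the chance of reaching that radius in one such period is about $1/I(\theta_k/\omega_k)$.

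## 3 Identification Analysis

We make the following assumptions throughout. The proofs are in Appendix A.

**Assumption 3.1.** On the ball $\|x-x^*\|\le R_0$, the gradient of $f$ is $L$-Lipschitz, and $v^T(x-x^*)\ge\mu\|x-x^*\|^2$ for all $v\in\partial\psi(x)$, where $\mu>0$.

**Assumption 3.2.** Whenever $d_k\le R_0$, we have $\mathbb E_k\xi_k=0$, $\|\xi_k\|\le B$, and $\|\mathbb E_k[\xi_k]_g[\xi_k]_g^T-\Sigma\|\le Ld_k$. The eigenvalues of $\Sigma$ lie in $[\underline\sigma^2,B^2]$, where $\underline\sigma>0$.

**Assumption 3.3.** The sequences $\alpha_k,\omega_k$ are deterministic and nonincreasing. For a sufficiently small constant $c_*$,

$$\alpha_k\le c_*\omega_k,\qquad \max\{\alpha_k/\alpha_{k+1},\ \omega_k/\omega_{k+1}\}\le1+c_*\alpha_k .$$

Assumption 3.1 holds if $f$ is locally strongly convex, and also for nonconvex $C^2$ losses under the second-order sufficient condition. For a finite sum of smooth losses sampled independently with a fixed batch size, Assumption 3.2 only requires $\Sigma\succ0$. Assumption 3.3 permits constant and polynomial schedules. It implies $1/\alpha_{k+1}-1/\alpha_k\le c_*$, so $\sum\alpha_k=\infty$.

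Upper bounds on the pruning time also use the following condition. Lower bounds do not.

**Capture condition.** Either $\epsilon_0\ge\bar\epsilon$, for a constant $\bar\epsilon<1$, or the conditional law of $[\xi_k]_g$ dominates $\underline p>0$ times Lebesgue measure on $\{\|\xi\|\le3\lambda\}$ whenever $d_k\le R_0$.

Unless stated otherwise, *constants*, including $c_*$, $\bar\epsilon$ and the radius $R$ below, depend only on $L,\mu,R_0,B,\underline\sigma,\underline p,n$, the weights, and the smallest nonzero group norm of $x^*$. They do not depend on $\delta$ or on the schedule. Let

$$T:=\min\{k:[x_k]_g=0\},\qquad \tau:=\min\{k:d_k>R\},$$

with $\min\emptyset=\infty$. Let $\mathcal W(\alpha)$ be the ball of radius $\alpha^{3/4}$ centered at $x^*+\sqrt\alpha\,e$, where $e$ is padded with zeros.

**Theorem 3.4.** *There are constants $R,c_*,\bar\epsilon,C$ such that Algorithm 1, started with $d_0\le R$, satisfies the following.*

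*(a) Under the capture condition, $\ \mathbb E\,H_{T\wedge\tau}\le C\big(1+h_0d_0^2/\alpha_0^2\big)$.*

*(b) If $x_0\in\mathcal W(\alpha_0)$ and $\theta_k\le c_*\omega_k$ for all $k<K$, then $\ \mathbb P(T\le K)\le C\big(\alpha_0^{1/4}+H_K\big)$.*

*(c) For every $K$, $\ \mathbb P(\tau\le K)\le C\big(d_0^2+\alpha_0H_K\big)$.*

For starts in $\mathcal W(\alpha_0)$ with $\delta\le\sqrt{\alpha_0}$, the right side of (a) is a constant. Pruning then occurs when $H_K$ reaches order one. This gives the active-set complexity.

**Corollary 3.5.** *Let $\nu>2$, let $\epsilon_k\equiv\epsilon$, and assume the capture condition. For each $\pi\in(0,1)$ there are $c,C,\bar\alpha>0$, depending also on $\nu,\epsilon,\pi$, such that if $\delta^2\le\alpha_0\le\bar\alpha$ and $x_0\in\mathcal W(\alpha_0)$, then with probability at least $1-\pi$:*

- *$c\,\delta^{-\nu}\le T\le C\,\delta^{-\nu}$, if $\delta>0$ and $\alpha_k=\alpha_0/(1+c_*\alpha_0k)$;*
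- *$c\,\alpha_0^{-\nu/2}\le T\le C\,\alpha_0^{-\nu/2}$, if $\alpha_k\equiv\alpha_0$.*

For isotropic noise and $|g|\ge8$, the first lower bound grows faster than the $O(\delta^{-4})$ upper bound of `S-PStorm`. We next decide whether pruning happens at all.

**Theorem 3.6.** *(a) If $\sum_kh_k=\infty$ and the capture condition holds, then for every starting point, almost surely on the event $\{x_k\to x^*\}$, Algorithm 1 has $[x_k]_g=0$ for all large $k$.*

*(b) Suppose $\sum_kh_k<\infty$, and start Algorithm 1 at index $j$ from any point of $\mathcal W(\alpha_j)$. The probability that $x_k\to x^*$ while $[x_k]_g\ne0$ for all $k\ge j$ tends to one as $j\to\infty$.*

If (a) applies to every zero group of $x^*$, then iterates converging to $x^*$ eventually have exactly its support. The series always diverges when $\delta>0$, so no condition on individual mini-batches is needed. Degenerate groups undergo a phase transition.

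**Corollary 3.7.** *Let $\delta=0$, $\alpha_k=\alpha_0(1+k/k_0)^{-\gamma}$ and $\omega_k=\omega_0(1+k/k_0)^{-\gamma'}$, where $0\le\gamma'<\gamma\le1$, $\alpha_0\le c_*\omega_0$ and $c_*\alpha_0k_0\ge1$. The series in Theorem 3.6 diverges if and only if*

$$\gamma+(\nu-2)_+\,(\gamma/2-\gamma')_+\le1. \tag{4}$$

*For fixed $\epsilon$ and isotropic noise, this reads $\gamma(|g|+1)\le4$. Condition (4) holds for every $\nu$ if and only if $\gamma'\ge\gamma/2$.*

The lower bounds so far start in $\mathcal W$. The next result shows that the obstruction does not come from this choice.

**Theorem 3.8.** *Let $\nu>2$, and let $\{x_k\}$ be generated by `Prox-SG` or `Sub-SG`.*

*(a) If $d_0\le R$, then for each $A\ge0$, as $K\to\infty$,*

$$\mathbb E\,\#\{k<K\wedge\tau:\ \|[x_k]_g\|\le A\alpha_k\}\le C_{A,\nu}\sum_{k<K}\theta_k^\nu+O(1),$$

*where the bounded term may depend on $x_0$ and the schedule.*

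*Now suppose that $\delta=0$ and $\sum_k\alpha_k^{\nu/2}<\infty$. Let $x_0$ be arbitrary and $\Omega^*:=\{x_k\to x^*\}$.*

*(b) Almost surely on $\Omega^*$, $\|[x_k]_g\|/\alpha_k\to\infty$. In particular, $[x_k]_g=0$ only finitely often.*

*(c) For every fixed $\epsilon\in[0,1)$, `HSPG` with this first stage satisfies*

$$\liminf_{K_{\rm sw}\to\infty}\mathbb P\big(x_k\to x^*\text{ and }[x_k]_g\neq0\text{ for all }k\ge K_{\rm sw}\big)\ge\mathbb P(\Omega^*).$$

*Remark 3.9 (Choosing $\epsilon$).* The choice $\epsilon_k=1-\sqrt{\alpha_k}$ gives $h_k=\theta_k^2\ge\alpha_k$ and satisfies the capture condition when $\alpha_0$ is small. Theorem 3.6(a) then applies for every margin and group size. With a constant step $\alpha$ and $d_0=O(\sqrt\alpha)$, Theorem 3.4(a) gives $\mathbb E[T\wedge\tau]=O(1/\alpha)$, compared with $\alpha^{-\nu/2}$ in Corollary 3.5. Dai et al. (2023a) increase $\epsilon$ heuristically when sparsity stalls, and (4) quantifies the increase that is needed.

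## 4 An Example

Take one group of size $n$ and the $2n$ losses

$$f_i(x)=\tfrac12\|x-(\lambda-\delta)e_1-a_i\|^2,\qquad a_i\in\{\pm\sigma\sqrt n\,e_j:1\le j\le n\},$$

sampled uniformly. Then $x^*=0$, the Hessian is the identity, and $\nu=(n+1)/2$. For $\delta=0$ and fixed $\epsilon\ge\bar\epsilon$, Corollary 3.7 gives the largest exponent $\gamma\le1$ for which steps $k^{-\gamma}$ guarantee identification.

| Group size | $1,2,3$ | $4$ | $5$ | $6$ | $7$ | $576$ (a $3\times3\times64$ filter) |
|---|---|---|---|---|---|---|
| Largest $\gamma$ | $1$ | $4/5$ | $2/3$ | $4/7$ | $1/2$ | $4/577$ |

For $n\ge7$ and square-summable steps, both first-stage methods converge almost surely, so the failure probability in Theorem 3.8(c) tends to one.

For $n\le3$, noise is what makes identification succeed. With $\sigma=\delta=0$ and $x_0$ a positive multiple of $e_1$, Algorithm 1 gives $x_{k+1}=(1-\alpha_k)x_k$ and never prunes.

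## 5 Conclusion

Near a minimizer, half-space projection prunes a zero group at the rate (2). This rate determines the identification time, the schedules that identify degenerate groups, and the scale $1-\epsilon_k\asymp\sqrt{\alpha_k}$ at which the group size leaves the exponent. The results are local, and we have not tracked how the constants depend on the dimension. For finitely supported noise, the upper bound requires $\epsilon$ close to one, and we leave smaller $\epsilon$ open in that case.

## References

- T. Chen, G. Wang, T. Ding, B. Ji, S. Yi, Z. Zhu. Half-space proximal stochastic gradient method for group-sparsity regularized problem. arXiv:2009.12078, 2020.
- Y. Dai, T. Chen, G. Wang, D. P. Robinson. An adaptive half-space projection method for stochastic optimization problems with group sparse regularization. *TMLR*, 2023a.
- Y. Dai, G. Wang, F. E. Curtis, D. P. Robinson. A variance-reduced and stabilized proximal stochastic gradient method with support identification guarantees for structured optimization. arXiv:2302.06790, 2023b.
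- D. Davis, D. Drusvyatskiy, L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*, 2024.
- J. C. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.
- A. Dvoretzky, P. Erdős. Some problems on random walk in space. *Proc. Second Berkeley Symposium*, 1951.
- F. Facchinei, A. Fischer, C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 1998.
- J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.*, 1960.
- S. Lee, S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 2012.
- M. V. Menshikov, A. Mijatović, A. R. Wade. Reflecting random walks in curvilinear wedges. arXiv:2001.06685, 2020.
- R. G. Pinsky. Transience/recurrence for normally reflected Brownian motion in unbounded domains. *Ann. Probab.*, 2009.
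- C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. *ICML*, 2018.
- J. Qiu, L. Jiang, A. Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828, 2023.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.
- Z. Xia, M. Tao, G. Yin. KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940, 2026.

## A Proofs

The letters $c,C$ denote positive constants that may change between occurrences. In A.1–A.4, $c_*$ is chosen last and the other constants do not depend on it. One-step estimates are asserted for $k<\tau$, and for Algorithm 1 also $k<T$. Results stated from index $0$ apply from any later index by conditioning. We write $\Delta X=X_{k+1}-X_k$ and often omit the index $k$.

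Since $\nu$ is bounded by a constant, we may fix a constant integer $m\ge\nu+2$. Put $\varsigma=\underline\sigma^2/(8B)$. Choose $R\le1\wedge(R_0/2)$ so that

$$LR\le\min\{\underline\sigma^2/2,\ \varsigma/2,\ \lambda/8\}$$

and every nonzero group of $x^*$ has norm at least $4R$. Let $G$ bound $\|v_k+s\|$ for all subgradients $s$ of $r$ when $d_k\le R_0$.

For $t<1$ we have $-tI'(t)=t^{2-\nu}\le\nu I(t)$. Hence $I$ is nonincreasing, and

$$I(t/b)\le b^\nu I(t)\ \ (b\ge1),\qquad h_k\ge c\,\theta_k^{\nu+2},\qquad h_{k+1}\le(1+c_*\alpha_k)^\nu h_k. \tag{5}$$

### A.1 Distance estimates and rescaling

Pruning $g'$ requires $\omega_k\|[x_k]_{g'}\|\le G\alpha_k$, and so $\|[x_k]_{g'}\|\le Gc_*$. While $d_k\le2R$, only zero groups of $x^*$ can therefore be zero or be pruned. Thus $d_{k+1}\le\hat d_{k+1}:=\|\hat x_{k+1}-x^*\|$, and frozen groups contribute nothing to inner products with $x_k-x^*$. For the two first-stage methods, put $\hat x_{k+1}=x_{k+1}$.

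All three methods satisfy

$$\hat d_{k+1}^2\le(1-2\mu\alpha_k)d_k^2-2\alpha_k\xi_k^T(x_k-x^*)+C\alpha_k^2. \tag{6}$$

For Algorithm 1 and `Sub-SG`, expand the square and use Assumption 3.1. For `Prox-SG`, write $x_{k+1}=x_k-\alpha_k(v_k+s_{k+1})$ with $s_{k+1}\in\partial r(x_{k+1})$, apply Assumption 3.1 at $x_{k+1}$, and use $\|x_{k+1}-x_k\|\le G\alpha_k$.

**Lemma A.1.** *For $j\ge k$,*

$$\mathbb E_k[d_j^{2m};\,j\le\tau]\le\alpha_j^m\Big(C+(d_k^2/\alpha_k)^m\exp\big(-c\textstyle\sum_{i=k}^{j-1}\alpha_i\big)\Big), \tag{7}$$

$$\mathbb P_k(\tau\le j)\le C\Big(d_k^{2m}+\textstyle\sum_{i=k}^{j-1}\alpha_i^{m+1}\Big). \tag{8}$$

*Proof.* Raise (6) to the power $m$, expand, and use Young's inequality:

$$\mathbb E_kd_{k+1}^{2m}\le(1-2m\mu\alpha)d^{2m}+C(\alpha^2d^{2m-2}+\alpha^{2m})\le(1-m\mu\alpha)d^{2m}+C\alpha^{m+1}.$$

By Assumption 3.3, $y_j=\alpha_j^{-m}\mathbb E_k[d_j^{2m};j\le\tau]$ obeys $y_{j+1}\le(1-c\alpha_j)y_j+C\alpha_j$, which gives (7). Stopping the displayed inequality at $j\wedge\tau$ and applying Markov's inequality gives (8). ∎

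We now rescale group $g$. For Algorithm 1 and `Sub-SG`, let $w_k=[x_k]_g/\alpha_k$, and let $\lambda p_k$ be the subgradient of $\lambda\|\cdot\|$ used in step $k$. For Algorithm 1 at time $T$, use instead $w_T=[\hat x_T]_g/\alpha_T$. For `Prox-SG`, let $\lambda p_k=[s_k]_g$ and $w_k=[x_k]_g/\alpha_k+\lambda p_k$, with $s_k$ as above and any $s_0\in\partial r(x_0)$.

In every case $p_k$ is $\mathcal F_k$-measurable, $\|p_k\|\le1$, and $p_k=w_k/\|w_k\|$ if $\|w_k\|>\lambda$. Moreover,

$$\Delta w=\lambda(e-p_k)-[\xi_k]_g+b_k,\qquad\|b_k\|\le C\beta_k,\qquad\beta_k:=\theta_k+d_k, \tag{9}$$

where $b_k=-\nabla_gf(x_k)-\lambda e+(\alpha_{k+1}^{-1}-\alpha_k^{-1})[\hat x_{k+1}]_g$. Also $\|\Delta w\|\le C$ and $\alpha_k\|w_k\|\le C$.

### A.2 Drift estimates

Define the following functions of $w$:

$$u=e^Tw,\quad\rho=\sqrt{\frac{\|w\|^2+u^2}2},\quad D=\|w\|-u,\quad\Gamma=1+D,\quad\varphi=\Big\|\frac w{\|w\|}-e\Big\|.$$

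Then $\rho$ is a norm, $\rho\le\|w\|\le\sqrt2\rho$, $D\le2\rho$, and $\varphi^2=2D/\|w\|$. This norm is chosen because the drift in (9) is almost tangent to its level sets near the ray through $e$. Indeed, $\nabla\rho=(w+ue)/(2\rho)$, so

$$\nabla\rho^T\Big(e-\frac w{\|w\|}\Big)=-\frac{D^2}{2\rho\|w\|}=-\frac{\|w\|\varphi^4}{8\rho}. \tag{10}$$

Throughout this subsection, $\rho_k\ge\bar\rho$ for a sufficiently large constant $\bar\rho$.

**Lemma A.2.** *We have $\mathbb E_k\Delta\rho\le C(\beta+1/\rho)$. If $F'(s)=-s^{1-\nu}\chi(s)$, where $|s^j\chi^{(j)}(s)|\le C$ on $[\rho/2,2\rho]$ for $j=0,1,2$, then*

$$\rho^\nu\,\mathbb E_k\Delta F(\rho)=-\frac{\sigma^2}2\rho\chi'(\rho)+\frac\lambda8\chi(\rho)\|w\|\varphi^4+O\Big(\beta\rho+\varphi+\frac1\rho\Big). \tag{11}$$

*Proof.* Homogeneity and smoothness on the sphere give $\nabla\rho=e+O(\varphi)$, $\rho\nabla^2\rho=\frac12(\mathrm{Id}-ee^T)+O(\varphi)$, and third derivatives of order $\rho^{-2}$. By (9), $\mathbb E_k\Delta w\Delta w^T=\Sigma+O(\beta+\varphi)$. Since $\frac12(\operatorname{tr}\Sigma-\sigma^2)=(\nu-1)\sigma^2$, Taylor's formula and (10) yield

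$$\mathbb E_k\Delta\rho=\frac{(\nu-1)\sigma^2}{2\rho}-\frac{\lambda\|w\|\varphi^4}{8\rho}+O\Big(\beta+\frac\varphi\rho+\frac1{\rho^2}\Big),\qquad\mathbb E_k(\Delta\rho)^2=\sigma^2+O\Big(\beta+\varphi+\frac1\rho\Big).$$

Substitute these into $\Delta F=F'\Delta\rho+\frac12F''(\Delta\rho)^2+O(\rho^{-\nu-1})$ and use $F''+(\nu-1)F'/\rho=-\rho^{1-\nu}\chi'$. ∎

We absorb the error $\beta\rho$ with an elementary inequality. For $\eta,\beta,\rho,\ell>0$ with $\rho\le\ell$ or $\beta\ell\ge1$,

$$\beta\rho^{1-\nu}\le\eta\,\rho^{-\nu}(\rho/\ell)^{1/2}+C_\eta\,\ell^{-\nu}(\beta\ell)^{2\nu}. \tag{12}$$

Indeed, if the left side exceeds the first term on the right, then $\rho>\eta^2/(\beta^2\ell)$. This gives both $\beta\rho^{1-\nu}\le\eta^{2-2\nu}\ell^{-\nu}(\beta\ell)^{2\nu-1}$ and $\beta\ell\ge1\wedge\eta$.

The next lemma controls departures from the ray.

**Lemma A.3.** *Let $q=\nu+\frac12$, $W=\Gamma^q(\rho\vee1)^{1-q}$ and $t=\Gamma/\rho$. Then*

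$$\mathbb E_k\Delta W\le-ct^q+C\rho^{-q}+C\beta^{2q}.$$

*Proof.* Here $\nabla D=p-e$. By (10) and $D\le2\rho$,

$$\nabla W^T(e-p)=\frac W{\|w\|}\Big(-\frac{2qD}\Gamma+\frac{(q-1)D^2}{2\rho^2}\Big)\le\frac{2W}{\|w\|}\Big(\frac q\Gamma-1\Big)\le-ct^q+\frac{Ct^{q-1}}\rho .$$

Since $\varphi^2\le2t$, $\Gamma\le C\rho$ and $\|\nabla^2D\|\le1/\rho$,

$$\|\nabla W\|\le CW\Big(\frac\varphi\Gamma+\frac1\rho\Big)\le Ct^{q-1/2},\qquad\|\nabla^2W\|\le CW\Big(\frac{\varphi^2}{\Gamma^2}+\frac1{\Gamma\rho}+\frac1{\rho^2}\Big)\le\frac{Ct^{q-1}}\rho .$$

Both $\Gamma$ and $\rho$ change by bounded factors along a step. Taylor's formula gives $\mathbb E_k\Delta W\le-ct^q+Ct^{q-1}/\rho+C\beta t^{q-1/2}$, and Young's inequality finishes the proof. ∎

Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. For $s,\rho\ge1$, set

$$\chi_\theta(s)=\big(2-s^{-1/4}+(\theta s)^{1/2}\big)\vartheta(\theta s),\qquad F_\theta(\rho)=\int_\rho^\infty s^{1-\nu}\chi_\theta(s)\,ds.$$

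**Lemma A.4.** *There is a constant $C_1$ such that the nonnegative process $U_k:=F_{\theta_k}(\rho_k\vee1)+C_1W_k$ satisfies, when $\rho_k\ge\bar\rho$,*

$$\mathbb E_kU_{k+1}\le(1-c\alpha_k)U_k+C\mathcal E_k,\qquad\mathcal E_k:=\theta_k^\nu(\beta_k/\theta_k)^{2\nu+1}.$$

*Proof.* First freeze $\theta=\theta_k$. Considering $\theta\rho\le\frac14$ and $\theta\rho>\frac14$ separately shows that

$$-\rho\chi_\theta'(\rho)\le-\tfrac14\big(\rho^{-1/4}+(\theta\rho)^{1/2}\big)+C(\theta\rho)^\nu .$$

Also $\rho\varphi^4+\varphi+1/\rho\le C\Gamma^{3/2}\rho^{-1/2}\le C\rho^\nu t^q$. Hence (11), and (12) with $\ell=1/\theta$, give

$$\mathbb E_k\Delta F_\theta\le-c\rho^{-\nu}\big(\rho^{-1/4}+(\theta\rho)^{1/2}\big)+Ct^q+C\mathcal E_k.$$

Choose $C_1$ so that Lemma A.3 absorbs $Ct^q$. Then choose $\bar\rho$ so that $c\rho^{-\nu-1/4}$ absorbs $CC_1\rho^{-q}$. Since $\beta^{2q}\le C\mathcal E_k$,

$$\mathbb E_k\Delta(F_\theta+C_1W)\le-cQ+C\mathcal E_k,\qquad Q:=\rho^{-\nu}(\theta\rho)^{1/2}+t^q.$$

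Next, $\alpha\le\theta^2$ implies

$$\alpha\int_{\rho/2}^\infty s^{1-\nu}\mathbf 1_{\{s\le1/\theta\}}\,ds\le C\theta^2\rho^{1/2-\nu}\theta^{-3/2}\le CQ.$$

Together with $\alpha W=\alpha\rho\,t^q\le Ct^q$, this gives $\alpha U\le CQ$. Finally, $|\theta\,\partial_\theta\chi_\theta(s)|\le C\mathbf 1_{\{\theta s\le1/2\}}$ and $\theta_k/\theta_{k+1}\le1+c_*\alpha$. By the same integral bound, replacing $\theta_k$ with $\theta_{k+1}$ costs at most $Cc_*Q$, which is absorbed for small $c_*$. ∎

### A.3 Proof of Theorem 3.4(b) and (c)

Part (c) follows from (8), because (5) gives $\alpha_k^{m+1}\le\alpha_0\theta_k^{2m}\le C\alpha_0h_k$.

For (b), let $\Lambda_k=\theta_k^\nu/h_k=\theta_k^{\nu-2}I(\theta_k/\omega_k)$. We first show that, for any start with $d_0\le R$ and $[x_0]_g\ne0$, the condition $\theta_k\le c_*\omega_k$ for $k<K$ implies

$$\mathbb P(T\le K\wedge\tau)\le C\,U_0/\Lambda_0+C(1+d_0^2/\alpha_0)^mH_K. \tag{13}$$

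Let $C_2=G\vee\bar\rho$ and $S=\min\{k:\rho_k\le C_2/\omega_k\}$. Group $g$ cannot be pruned in a step $k<S\wedge\tau$, so $\{T\le K\wedge\tau\}\subseteq\{S<K\wedge\tau\}$.

By (5), $\Lambda_k/\Lambda_{k+1}\le(1+c_*\alpha_k)^{2\nu}$. For $k<S\wedge\tau$, Lemma A.4 therefore gives

$$\mathbb E_k[U_{k+1}/\Lambda_{k+1}]\le U_k/\Lambda_k+Ch_k(\beta_k/\theta_k)^{2\nu+1}.$$

By (7), the last term has expectation at most $C(1+d_0^2/\alpha_0)^mh_k$ on $\{k<\tau\}$.

If $S=k<K$, put $y=C_2\theta_k/\omega_k$. Then $y\le\frac18$ for small $c_*$, and

$$U_k\ge\theta_k^{\nu-2}\int_y^{1/4}s^{1-\nu}\,ds\ge c\,\theta_k^{\nu-2}I(y)\ge c\Lambda_k.$$

Stopping at $S\wedge\tau\wedge K$ proves (13).

Now let $x_0\in\mathcal W(\alpha_0)$. Then $d_0\le2\sqrt{\alpha_0}$ and $\rho_0\ge u_0\ge1/(2\sqrt{\alpha_0})$, so $F_{\theta_0}(\rho_0)=0$. Also $D_0=\|w_0-u_0e\|^2/(\|w_0\|+u_0)\le1$. Thus $U_0\le C\alpha_0^{(2\nu-1)/4}$. If $\nu\le2$, then $\Lambda_0\ge c$. If $\nu>2$, then $\Lambda_0\ge\alpha_0^{(\nu-2)/2}$. In both cases $U_0/\Lambda_0\le C\alpha_0^{1/4}$. Adding the bound in (c) to (13) proves (b). ∎

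### A.4 Proof of Theorem 3.4(a)

**Lemma A.5.** *For each $M\ge1$ there are $\bar\epsilon<1$ and $c,C>0$, depending also on $M$, such that the following holds under the capture condition. If $k<T\wedge\tau$, $d_k\le M\theta_k$ and $\rho_k\le M/\theta_k$, then*

$$\mathbb P_k\big(T\le k+C\theta_k^{-2}\big)\ge c/I(\theta_k/\omega_k).$$

*Proof.* Write $\theta=\theta_k$ and $a=\bar a\vee\varsigma/(4\omega_k)$, where the constant $\bar a\ge\bar\rho$ is chosen large at the end.

**Step 1: capture.** We claim that $k\le j<T\wedge\tau$ and $\rho_j\le a$ imply $\mathbb P_j(T\le j+C)\ge c$.

With $X=p_j^T[\xi_j]_g$, the pruning test is

$$\omega_j\|w_j\|\le\lambda+p_j^T\nabla_gf(x_j)+X.$$

Here $\lambda+p_j^T\nabla_gf(x_j)\ge-LR\ge-\varsigma/2$. The variable $X$ is centered, $|X|\le B$ and $\mathbb E_jX^2\ge\underline\sigma^2/2$. Hence $\mathbb E_jX_+\ge\mathbb E_jX^2/(2B)\ge2\varsigma$, and $\mathbb P_j(X\ge\varsigma)\ge\varsigma/B$. This proves the claim if $\rho_j\le\varsigma/(4\omega_k)$. Setting $1-\bar\epsilon=\varsigma/(4\bar a)$ settles the first form of the capture condition.

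Under the second form, it remains to treat $\rho_j\le\bar a$. Since $\|\nabla_gf(x_j)+\lambda p_j\|\le9\lambda/4$, with probability at least $c$ the vector $[v_j]_g+\lambda p_j$ lies within $\lambda/8$ of $\lambda p_j/2$. On this event the group is pruned if $\|w_j\|\le3\lambda/8$. If it is not pruned, then for small $c_*$,

$$\|w_{j+1}\|\le\max\{\|w_j\|-\lambda/4,\ 3\lambda/8\}.$$

A bounded number of such events in succession prunes the group. For small $c_*$, the iterates meanwhile stay within $2R$ of $x^*$, where these estimates hold. This proves the claim.

If $\theta\ge M/\bar a$, the claim proves the lemma. We may therefore assume that $\theta$ is smaller than any prescribed constant, by taking $\bar a$ large. Set

$$\eta=\frac{\underline\sigma}{6G},\qquad M_1=M+\eta(1+M),\qquad M_2=\frac{M_1+1}\eta,\qquad\ell=\frac{c_1}\theta,$$

where $c_1$ is fixed in Step 3, independently of $\bar a$.

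**Step 2: reaching radius $\ell/2$.** Let $Z_i=(1+d_i^2/\theta^2)^{1/2}$ and $Y_i=\theta\rho_i+\eta Z_i$, so that $Y_k\le M_1$. Define $\hat Z_{i+1},\hat Y_{i+1}$ using $\hat d_{i+1}$. Then $Y_{i+1}\le\hat Y_{i+1}$.

Suppose $i<T$, $\rho_i>\ell/2$ and $Y_i\le M_1+1$. Then $d_i\le M_2\theta<R$. We have $|\hat Z_{i+1}-Z_i|\le G\alpha_i/\theta\le G\theta$. Concavity of the square root and (6) give $\mathbb E_i\hat Z_{i+1}-Z_i\le C\theta^2$.

By (9), $\Delta\rho$ equals an $\mathcal F_i$-measurable term, minus $\nabla\rho^T[\xi_i]_g$, plus $O(\beta_i+1/\rho_i)$. Since $\|\nabla\rho\|\ge1/\sqrt2$, we get $(\mathbb E_i(\Delta\rho)^2)^{1/2}\ge\underline\sigma/3$ for small $\theta$. Together with Lemma A.2, this shows that $\zeta=\hat Y_{i+1}-Y_i$ satisfies

$$|\zeta|\le C\theta,\qquad\mathbb E_i\zeta\le C\theta^2,\qquad\mathbb E_i\zeta^2\ge(\underline\sigma\theta/6)^2.$$

Use $\exp(-y)\ge1-y+y^2/4$ for $|y|\le1$. For a large constant $A_1$ and small $\theta$,

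$$\mathbb E_i\exp(-A_1Y_{i+1})\ge(1+\theta^2)\exp(-A_1Y_i).$$

Stop at the first $i$ with $i=T$, $\rho_i\le\ell/2$, $Y_i>M_1+1$, or $i=k+n_1$. The probability of stopping for one of the first two reasons with $Y_i\le M_1+1$ is at least

$$\exp(-A_1M_1)-\exp(-A_1(M_1+1))-(1+\theta^2)^{-n_1}.$$

This is at least $c$ for $n_1=\lceil C\theta^{-2}\rceil$.

**Step 3: reaching radius $a$.** Suppose $k\le j<T\wedge\tau$, $a<\rho_j\le\ell/2$ and $d_j\le M_2\theta$. On $[1,2\ell]$ define

$$\chi(s)=2+s^{-1/4}-(s/\ell)^{1/2}\in[\tfrac12,3],\qquad F(\rho)=\int_\rho^\ell s^{1-\nu}\chi(s)\,ds.$$

In (11), use $C\varphi\le\frac\lambda{16}\rho\varphi^4+C'\rho^{-1/3}$ and $-\rho\chi'=\frac14\rho^{-1/4}+\frac12(\rho/\ell)^{1/2}$. For $a<\rho<\ell$ and large $\bar a$, this gives

$$\mathbb E_i\Delta F\ge c\rho^{-\nu}(\rho/\ell)^{1/2}-C\beta\rho^{1-\nu},$$

with constants independent of $c_1$ and $\bar a$.

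Let $n_2=\lceil C_3\ell^2\rceil$ and $z_i=1-(i-j)/n_2$. Let $S$ be the first $i\ge j$ with $\rho_i\notin(a,\ell)$ or $i\in\{T,\tau,j+n_2\}$. For $j\le i<S$ we have $F(\rho_{i+1})\le C\ell\rho_i^{1-\nu}$ and $0\le z_i^{2\nu}-z_{i+1}^{2\nu}\le2\nu z_i^{2\nu-1}/n_2$. Hence, by (12),

$$\begin{aligned}\mathbb E_i\Delta\big(z^{2\nu}F\big)&\ge z_i^{2\nu}\Big(c\rho_i^{-\nu}(\rho_i/\ell)^{1/2}-C\Big(\beta_i+\frac\ell{n_2z_i}\Big)\rho_i^{1-\nu}\Big)\\&\ge-C\ell^{-\nu}\big(\beta_i\ell+\ell^2/n_2\big)^{2\nu}.\end{aligned}$$

By (7), $\mathbb E_j[\beta_i^{2\nu};i<\tau]\le C(M_2\theta)^{2\nu}$. Also $F(\rho_j)\ge\ell^{2-\nu}/4$. Summing gives

$$\mathbb E_j[z_S^{2\nu}F(\rho_S)]\ge\ell^{2-\nu}\Big(\tfrac14-CC_3(c_1M_2)^{2\nu}-CC_3^{1-2\nu}\Big)\ge\tfrac18\ell^{2-\nu},$$

where we choose $C_3$ large and then $c_1\le\varsigma/8$ small.

The variable $z_S^{2\nu}F(\rho_S)$ is nonpositive unless $\rho_S\le a$ or $S\in\{T,\tau\}$. It never exceeds

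$$F(a/2)\le3\ell^{2-\nu}I\big(a/(2\ell)\big)\le3\ell^{2-\nu}I(\theta/\omega_k).$$

So one of these outcomes occurs with probability at least $1/(24I(\theta/\omega_k))$. For small $\theta$, (8) and (5) give

$$\mathbb P_j(\tau\le j+n_2)\le C\theta^{2m}\le\frac{\theta^\nu}{48}\le\frac1{48\,I(\theta/\omega_k)}.$$

Thus, with probability at least $1/(48I(\theta/\omega_k))$, we have $S<\tau$ and either $S=T$ or $\rho_S\le a$.

Apply Steps 2, 3 and 1 in that order, skipping any step whose goal has already been met. The conditional probabilities multiply, and the total time is at most $C\theta^{-2}$. ∎

We now prove Theorem 3.4(a). Monotonicity of each group's subdifferential and the definition of $\delta$ give

$$v^T(x-x^*)\ge\delta\|[x]_g\|-L\|x-x^*\|^2\qquad\text{for }v\in\partial\psi(x),\ \|x-x^*\|\le R_0.$$

A convex combination with Assumption 3.1 yields $v^T(x-x^*)\ge\frac\mu2\|x-x^*\|^2+c\delta\|[x]_g\|$. Therefore

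$$\mathbb E_kd_{k+1}^2\le(1-\mu\alpha_k)d_k^2-c\alpha_k^2\delta\|w_k\|+C\alpha_k^2.$$

Put $J_k=h_kd_k^2/\alpha_k^2$. By (5), the weight $h_k/\alpha_k^2$ grows by a factor of at most $1+\mu\alpha_k/2$ per step. So

$$\mathbb E_kJ_{k+1}\le J_k-h_k\Big(\frac{\mu d_k^2}{2\alpha_k}+c\delta\|w_k\|-C_4\Big).$$

Let $\mathcal A_k$ be the event that $k<T\wedge\tau$ and the bracket is less than $1$. Summing up to $T\wedge\tau$ gives

$$\mathbb E\,H_{T\wedge\tau}\le J_0+(C_4+1)\sum_kh_k\mathbb P(\mathcal A_k).$$

On $\mathcal A_k$ we have $d_k\le C\sqrt{\alpha_k}$ and $\theta_k\rho_k\le\delta\|w_k\|+d_k/\sqrt{\alpha_k}\le C$. Lemma A.5 applies with a constant $M$. With $N_k=\lceil C\theta_k^{-2}\rceil$, it gives

$$\sum_kh_k\mathbb P(\mathcal A_k)\le C\,\mathbb E\sum_k\theta_k^2\,\mathbf 1_{\{k<T\le k+N_k\}}.$$

If $k'$ is the first index contributing to the inner sum, then at most $N_{k'}$ indices contribute, each at most $\theta_{k'}^2$. The inner sum is thus bounded by a constant. ∎

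### A.5 Proofs of Corollary 3.5, Theorem 3.6 and Corollary 3.7

*Corollary 3.5.* For small $\bar\alpha$ we have $\theta_k\le c_*\omega_k$, and $h_k\asymp\delta^\nu+\alpha_k^{\nu/2}$ by (3). Also $h_0d_0^2/\alpha_0^2\le16$. Theorem 3.4 and Markov's inequality give

$$\mathbb P(T\le K)\le C(\alpha_0^{1/4}+H_K),\qquad\mathbb P(T>K)\le C/H_K+C\alpha_0(1+H_K).$$

For the diminishing steps, $cK\delta^\nu\le H_K\le C(K\delta^\nu+\alpha_0^{\nu/2-1})$. For constant steps, $H_K\asymp K\alpha_0^{\nu/2}$. Take $K$ to be a small multiple of the claimed time in the first inequality and a large multiple in the second. Then take $\bar\alpha$ small. ∎

*Theorem 3.6.* For (a), apply Theorem 3.4(a) from each index $j$ with $d_j\le R$. As the series diverges, almost surely the group is pruned or the iterates later leave the ball. On $\{x_k\to x^*\}$ there is a $j$ after which they never leave, and a pruned group stays zero.

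For (b), (5) gives $\delta=0$ and $\sum\alpha_k^m<\infty$. Suppose $\theta_k>c_*\omega_k$ for some $k$. For $k\le i\le k+1/\alpha_k$ we have $\alpha_i\ge\alpha_k/2$ and $\omega_i\le\omega_k$, so $h_i\ge c\alpha_k$. These terms sum to at least $c$. Since the series converges, $\theta_k\le c_*\omega_k$ for all large $k$.

Theorem 3.4(b) and (c), applied from index $j$, now give $\mathbb P(T\wedge\tau<\infty)\to0$. By (7), $\sum_k\mathbb E[d_k^{2m};k<\tau]<\infty$, so $x_k\to x^*$ almost surely on $\{\tau=\infty\}$. ∎

*Corollary 3.7.* Assumption 3.3 holds because both ratios are at most $1+1/(k+k_0)\le1+c_*\alpha_k$. If $\gamma'\ge\gamma/2$ or $\nu<2$, then $h_k\asymp k^{-\gamma}$. Otherwise, (3) gives $h_k\asymp k^{-\gamma}/\log k$ for $\nu=2$, and $h_k\asymp k^{-\gamma-(\nu-2)(\gamma/2-\gamma')}$ for $\nu>2$. In each case the series diverges exactly when (4) holds. ∎

### A.6 Proof of Theorem 3.8

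Constants may now depend on $A$ and $\nu$. Since $\nu>2$,

$$U_k\le C(\rho_k\vee1)^{2-\nu}+C\Gamma_k^q(\rho_k\vee1)^{1-q}\le C\Gamma_k. \tag{14}$$

*(a)* Choose $\rho_*\ge\bar\rho$ so that $\|[x_k]_g\|\le A\alpha_k$ implies $\rho_k\le\rho_*$. Call an index $k<\tau$ a *visit* if $\rho_k\le\rho_*$. Lemma A.4 controls $U$ away from visits. We show that $U$ also decreases in expectation shortly after a visit.

Fix a large integer $J$, and then a small $\bar\beta>0$ depending on $J$. Consider a visit with $\beta_k\le\bar\beta$. Then

$$U_k\ge U_*:=\int_{\rho_*}^{2\rho_*}s^{1-\nu}\,ds>0.$$

Over the next $J^3$ steps, $\beta_i\le\bar\beta+GJ^3\bar\beta^2\le2\bar\beta$, so $\tau$ does not occur. Let $S$ be the first $i\ge k$ with $u_i\ge J$, $\Gamma_i\ge J^{1/4}$, or $i=k+J^3$.

Before $S$, the variable $X=u+J^{1/4}$ lies in $[0,2J]$, because $u\ge-D/2$. By (9), $\mathbb E_i\Delta u\ge-C\bar\beta$ and $\mathbb E_i(\Delta u)^2\ge c$. Thus $\mathbb E_i\Delta(X^2)\ge c$, so $\mathbb E_k(S-k)\le CJ^2$ and $\mathbb P_k(S=k+J^3)\le C/J$.

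Before $S$ we also have $\mathbb E_i\Delta(\Gamma^{24})\le C$. This is immediate if $\rho_i<\bar\rho$. Otherwise, Taylor's formula as in Lemma A.3 bounds it by

$$\Gamma^{23}(C-48\lambda D)/\|w\|+C\bar\beta\,\Gamma^{23}\le C.$$

Hence $\mathbb P_k(\Gamma_S\ge J^{1/4})\le CJ^{-3}$. Since $\Gamma_S\le CJ^{1/4}$ and $q>5/2$, (14) gives

$$\mathbb E_kU_S\le C\big(J^{2-\nu}+J^{1-3q/4}+J^{-3/4}\big)\le U_*/2$$

for large $J$.

Now divide time into consecutive blocks. A block starting at a visit with $\beta_k\le\bar\beta$ is a *long block*. It runs until $S$ and decreases $U$ by at least $U_*/2$ in conditional expectation.

Every other block is a single step and increases $U$ by at most $C\mathcal E_k$ in conditional expectation. Away from visits, this is Lemma A.4. At a visit with $\beta_k>\bar\beta$, it follows from $U_{k+1}\le C$ and $\mathcal E_k\ge\bar\beta^\nu$.

Summing over the blocks that start before $K\wedge\tau$, and using $U\ge0$, bounds the expected number of long blocks. Each contains at most $J^3$ visits, and each remaining visit has $\mathcal E_k\ge\bar\beta^\nu$. Therefore

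$$\mathbb E\,\#\{\text{visits before }K\}\le C\Big(U_0+\sum_{k<K}\mathbb E[\mathcal E_k;k<\tau]\Big).$$

By (7) and $\sum\alpha_k=\infty$, we have $\mathbb E[\mathcal E_k;k<\tau]\le C\theta_k^\nu$ for all large $k$. This proves (a).

*(b)* Let $\Omega_j=\{d_k\le R\text{ for all }k\ge j\}$. These events increase, and their union contains $\Omega^*$. Apply (a) conditionally from index $j$, for every integer $A$. Since $\sum\theta_k^\nu<\infty$, we obtain $\|[x_k]_g\|/\alpha_k\to\infty$ almost surely on $\Omega_j$.

*(c)* We use the theorem of Robbins & Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-Y_k+Z_k$, then almost surely on $\{\sum Z_k<\infty\}$, $X_k$ converges and $\sum Y_k<\infty$.

From index $j$ until it leaves the ball, the first-stage sequence satisfies

$$\mathbb E_kU_{k+1}\le U_k-c\alpha_kU_k+C\big(\mathcal E_k+\mathbf 1_{\{\rho_k<\bar\rho\}}\big).$$

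The last term is almost surely summable by the proof of (a). On $\Omega_j$, therefore, $U_k$ converges and $\sum\alpha_kU_k<\infty$, so $U_k\to0$.

At the switching index, the vector $w$ of Algorithm 1 is a positive multiple of the first-stage vector, and by (b) the multiple tends to one. Hence $W\to0$ and $\rho\to\infty$ for this vector too, and (14) shows that its value of $U$ tends to zero on $\Omega_j$. By (7), $d_k^2/\alpha_k$ is bounded in probability on $\Omega_j$.

For fixed $\epsilon$ and large $k$, Assumption 3.3 holds, $\theta_k\le c_*\omega_k$, $\Lambda_k$ is bounded below, and $h_k\asymp\alpha_k^{\nu/2}$ is summable. Apply (13) and Theorem 3.4(c) from index $K_{\rm sw}$. The conditional probability that the second stage ever prunes $g$ or leaves the ball tends to zero in probability on $\Omega_j$. If the iterates do not leave, they converge to $x^*$ almost surely, as in the proof of Theorem 3.6(b). The lower limit in (c) is thus at least $\mathbb P(\Omega_j)$ for every $j$, and hence at least $\mathbb P(\Omega^*)$. ∎
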